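\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Reg}{\text{\rm Reg}}

\begin{document}

\title{A Note on Pooled Variance in Adversarial Bandits:\\ When Is the $\ln N$ Factor Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classic second-order regret bound for $N$-armed adversarial bandits is of order $\sqrt{V\ln N}$, where $V$ bounds the squared payoffs summed over all arms and all $T$ rounds.
This note gives an algorithm with regret $O(\sqrt{V\ln\ln T}+N\,\mathrm{polylog}\,T)$ against oblivious adversaries, and proves that $\ln N$ is necessary against adaptive ones, even when the comparator arm is fixed in advance.
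As a consequence, we determine the oblivious minimax regret, up to a factor $\sqrt{\ln\ln T}$, for sparse gains and for every other permutation-invariant class of payoffs that is closed under zeroing entries.
\end{abstract}

\section{Bandit Problem and Pooled Variance}
The adversarial bandit problem has $N\ge2$ arms and lasts $T\ge16$ rounds.
In round $t$, the adversary picks a vector of gains (negated losses) $g_t\in[-1,1]^N$, and the learner simultaneously pulls a random arm $I_t$.
The learner earns $g_{t,I_t}$ and sees nothing else.
We write
\[
\Reg_i=\E\left[\sum_{t=1}^T (g_{t,i}-g_{t,I_t})\right]
\qquad\text{and}\qquad \Reg=\max_i\Reg_i .
\]
An \emph{oblivious} adversary fixes all gains before the game, while an \emph{adaptive} one may react to past pulls.
The learner is given $T$ and a number $V\ge\sum_t\|g_t\|_2^2$.
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $e_i$ denotes the $i$-th standard basis vector.

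\paragraph{Pooled Variance and Known Guarantees}
In the full-information problem, \citet{luo2026} modifies Squint~\citep{koolen2015} so that all experts share one variance $V_T$, whose increments are weighted averages over the experts.
The leading term of his $\epsilon$-quantile regret bound is $\sqrt{V_T(\ln(1/\epsilon)+\ln\ln T)}$, and \citet{freund2026} prove a related bound.
For the best expert, $\ln(1/\epsilon)$ becomes $\ln N$, which is unavoidable with full information.

Pooling over the experts is also what makes a second-order bound useful for bandits.
If $I_t\sim p_t$ and $\hat g_t$ is the importance-weighted estimate of $g_t$, then $\E[\sum_i p_{t,i}\hat g_{t,i}^2]=\|g_t\|_2^2$, so the pooled variance no longer depends on the algorithm.
This gives regret $O(\sqrt{V\ln N})$ for Exp3~\citep{auer2002} on nonnegative losses.
For arbitrary signs, \citet{bubeck2018} give an algorithm with
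\begin{equation}\label{eq:bcl}
\Reg=O\big(\sqrt{V\ln N}+N\ln T\big),
\end{equation}
by an argument that applies to both kinds of adversary.

The factor $\ln N$ is known to be removable in special cases.
One is $V=NT$~\citep{audibert2009}.
Another is that of nonnegative losses with at most $s$ nonzero entries per round: the best arm then loses at most $sT/N$, and the first-order bound of \citet{zhang2026} applies.
For general $V$, and already for $s$-sparse gains, we are not aware of any improvement on the leading term of~\eqref{eq:bcl}, while the known lower bound for sparse gains is $\Omega(\sqrt{sT})$~\citep{kwon2016}.

\paragraph{Results}
We show that the answer depends on the adversary.
An adaptive adversary can force regret $\Omega(\sqrt{V\ln N})$, and more generally $\Omega(\sqrt{V\ln(1/\epsilon)})$ on average over an $\epsilon$ fraction of the arms (Theorem~\ref{thm:lower}).
Against an oblivious adversary, the number of arms disappears from the leading term, even for the best arm (Theorem~\ref{thm:main}):
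\[
\Reg=O\big(\sqrt{V\ln\ln T}+N\ln^{16}T\big).
\]
The usual round-by-round analyses of mirror descent and follow-the-regularized-leader remain valid against adaptive adversaries, so the first result shows that they cannot prove the second.

\section{A Lower Bound for Adaptive Adversaries}
The adversary runs a knockout tournament in which a winner's advantage vanishes after a fixed number of pulls.
\citet{marinov2021} also use an adversary that reacts to a pull count, in a lower bound for model selection.
See \citet{bacchiocchi2026} for adaptive adversaries in lower bounds on high-probability regret.

\begin{theorem}\label{thm:lower}
Let $s\le m\le N/2$ be positive integers and let $T\ge N^3$.
For every learner, there are a set of $m$ arms and an adaptive adversary, using vectors in $\{0,1\}^N$ with at most $s$ ones, such that the average of $\Reg_i$ over the set is $\Omega\big(\sqrt{sT\ln(N/m)}\big)$.
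\end{theorem}
\begin{proof}
There are $M=\lfloor\log_2(N/m)\rfloor$ stages of $T'=\lfloor T/M\rfloor\ge N^2$ rounds each, and leftover rounds have zero gains.
Start with $m2^M$ contenders.
In each stage the contenders are paired in a fixed way, and a fair coin selects a winner from each pair.
The winners are the contenders of the next stage.

Consider a stage with $n$ contenders, and set
\[
\mu=\frac{s}{4n},\qquad \Delta=\frac1{400}\sqrt{\frac{s}{T'}}\le\mu,\qquad b=\left\lceil\frac{16T'}{n}\right\rceil\le\frac{17T'}{n}.
\]
A winner that has been pulled fewer than $b$ times in this stage has mean gain $\mu+\Delta$.
Every other contender has mean $\mu$, and the remaining arms have mean $0$.
The means sum to at most $s$, so they are the marginals of a distribution on vectors in $\{0,1\}^N$ with at most $s$ ones.
The adversary draws $g_t$ from that distribution.

At most $T'/b\le n/16$ arms are pulled $b$ times, which is one eighth of the number of winners.
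So the average winner has expected gain at least $\mu T'+\frac78\Delta T'$ in this stage.
The later coins are independent of this stage, so the same holds for the average of the $m$ final winners.

Let $c_i$ be the number of pulls of arm $i$ in this stage, capped at $b$.
Fix a pair, and condition on the earlier stages and on the other coins of this stage.
The two values of the pair's coin affect at most $2b$ observations, each with KL divergence at most $2\Delta^2/\mu$.
By Pinsker's inequality, the two laws of the learner's history have total variation distance at most $\sqrt{2b\Delta^2/\mu}\le1/34$.
Hence $\E[c_{\rm winner}-c_{\rm loser}]\le b/34$.
Summing over the $n/2$ pairs and using $\sum_ic_i\le T'$ gives
\[
\E\sum_{\text{winners }i}c_i\le\frac12\left(T'+\frac{nb}{68}\right)\le\frac58T'.
\]
The learner's expected gain in the stage is therefore at most $\mu T'+\frac58\Delta T'$.
Over all stages, the average regret against the final winners is at least $M\Delta T'/4=\Omega(\sqrt{sTM})$.
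This holds on average over the coins, and thus for some fixed value of them.
\end{proof}

\section{A Filter for Oblivious Adversaries}\label{sec:filter}
From now on the gains are fixed in advance.
Let $L=\ln T$ and $S=\sqrt V$.
Until the proof of Theorem~\ref{thm:main}, we assume that $T$ exceeds a large universal constant and that
\begin{equation}\label{eq:regime}
N\ge L^6,\qquad NL^{15}\le S\le T .
\end{equation}

Our main tool is a \emph{filter}.
It publishes a distribution $\pi_t$ over the arms in every round, and it announces each arm at most once, as either \emph{promoted} or \emph{dismissed}.
We will show that, in expectation, an arm gains little over $\pi_t$ before its announcement, a dismissed arm is far behind, and only $\mathrm{poly}(L)$ arms are promoted.
Section~\ref{sec:master} then pays the logarithm of this number instead of $\ln N$.

Several ingredients have precedents.
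Spending more samples on promising coordinates removes logarithmic factors in stochastic sparse detection~\citep{haupt2011}, and a small pool of candidates is used against oblivious adversaries by \citet{peng2023}.
Our update is that of Prod~\citep{cesabianchi2007} with an added term, and we analyze it by the Laplace transform method for branching processes with immigration~\citep{kawazu1971}.
The noisy threshold in Step~3 comes from the sparse vector technique~\citep{dwork2009}; see \citet{hassidim2020} for the use of privacy tools to hide an algorithm's own randomness.

The filter has a parameter $\rho\in[\frac1{4L^2},\frac14]$ and controls each round with probability $2\rho$. Set
\[
\eta=\frac LS,\quad \theta=\frac{L^3}{S},\quad \lambda=\frac1{S\sqrt\rho},\quad \delta=L^{-4},\quad
\eta_0=\frac1{L^2S},\quad \rho_0=L^{-5},\quad \gamma=L^{-6},\quad D=L^4S .
\]
The filter keeps an active set $A$, which initially contains all arms, and two numbers $R=P=0$.
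For each $i\in A$ it keeps numbers $H_i=v_i=0$ and a \emph{stake} $y_i=1/N$.
Its \emph{base} distribution is $p_i\propto e^{\eta_0H_i}$ on $A$, and both $p$ and $y$ vanish outside $A$.
With $|y|=\sum_iy_i$, it publishes
\[
\pi_t=y+(1-|y|)\,p .
\]
While $A$ is nonempty, round $t$ proceeds as follows. Only the first announcement of an arm counts.
\begin{enumerate}
\item \emph{Sample.} The round gets at most one label.
For each $i\in A$, the label $(\mathsf B,i)$ has probability $\rho_0p_i+\theta$, the label $(\mathsf Y,i)$ has probability $\rho y_i+\theta$, and either one pulls arm $i$.
With further probabilities $\rho(1-|y|)$ and $\rho-\rho_0-2\theta|A|$, the filter pulls an arm drawn from $p$ or from $\pi_t$, respectively, and ignores the outcome.

\item \emph{Update.} For $i\in A$ define
\[
h_{t,i}=\frac{g_{t,i}\one\{(\mathsf B,i)\}}{\rho_0p_i+\theta},\qquad
\hat g_{t,i}=\frac{g_{t,i}\one\{(\mathsf Y,i)\}}{\rho y_i+\theta},\qquad r_t=\inner{p,h_t}.
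\]
Add $h_{t,i}$ to $H_i$, add $g_{t,i}\hat g_{t,i}$ to $v_i$, add $r_t$ to $R$, and add $\sum_iy_i(\hat g_{t,i}-r_t)$ to $P$. Then set
\[
y_i\leftarrow y_i\big(1+\eta(\hat g_{t,i}-r_t)\big)+\eta\lambda\, g_{t,i}\hat g_{t,i}.
\]

\item \emph{Tax.} Draw an independent exponential variable $\xi_t$ with mean $\delta/L$.
Call $i$ \emph{pivotal} if $|y|-y_i+\xi_t<1\le|y|+\xi_t$.
If $|y|+\xi_t\ge1$, multiply all stakes by $1-\delta$; we call this a \emph{tax}.
Promote the pivotal arms and the arms with $v_i\ge\gamma V$, but keep them in $A$.

\item \emph{Remove.} Dismiss and remove from $A$ every arm with $H_i\le R-D$.
Next, while some arm has $p_i>\gamma$, promote the first such arm, remove it, and recompute $p$.
Finally, if $P\ge D$, dismiss and remove all arms.
\end{enumerate}

We first check that this is well defined.
We have $|r_t|\le L^5$, $|\hat g_{t,i}|\le1/\theta$ and $y_i|\hat g_{t,i}|\le1/\rho$.
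By~\eqref{eq:regime}, Step~2 therefore leaves every stake at no less than half of its value, and it increases $|y|$ by at most $2L^6/S\le\delta$.
A tax is certain if $|y|\ge1$, so every round starts with $|y|\le1$.
Every round also starts with $\max_ip_i\le\gamma$, and the probabilities in Step~1 are nonnegative and sum to $2\rho$.

The intuition is as follows.
The rate $\eta$ is so large that a stake can grow from $1/N$ to $1$ on a gain of $S$.
A standard analysis would need $\lambda\approx\eta/\rho$ to protect every stake from sampling noise, which is too expensive.
With our smaller $\lambda$, stakes keep collapsing and restarting.
If the gains are fixed in advance, however, each further $S/\sqrt\rho$ that an arm gains over $\pi_t$ gives it a constant chance of a restart that survives.

\paragraph{Analysis}
The filter may be started and stopped from outside at stopping times.
We condition on the history before its start and number its rounds from $1$.
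Sums over $t$ range over the rounds in which it runs.
The increments of $H_i$, $R$ and $R+P$ have conditional means $g_{t,i}$, $\inner{p,g_t}$ and $\inner{\pi_t,g_t}$, respectively, and that of $v_i$ has conditional mean $g_{t,i}^2$.
We use these facts together with optional stopping.
Let $K$ be the number of taxes so far, and let $K_t$ be its value after round $t$.

\begin{lemma}\label{lem:count}
There are nonnegative random variables $Q_1,Q_2$ with $\E Q_1\le2L^3S$ and $\E Q_2\le2S/\sqrt\rho$ such that, at all times,
\[
H_i-R\le Q_1\ \text{ for all } i\in A,\qquad\text{and}\qquad \delta(1-\delta)K\le\eta(P+Q_2).
\]
The expected number of taxes is $O(L^9)$, and the expected number of promotions is $O(L^{14})$.
\end{lemma}
\begin{proof}
Let $W=\sum_{i\in A}e^{\eta_0H_i}$, and let $n$ count the arms removed so far because $p_i>\gamma$.
Since $\eta_0|h_{t,i}|\le1$, Step~2 increases $\ln W$ by at most $\eta_0r_t+\eta_0^2\sum_ip_ih_{t,i}^2$.
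No removal increases $\ln W$, and each of these $n$ removals decreases it by at least $\gamma$.
Every active arm thus satisfies
\[
H_i-R\le Q_1-\frac{\gamma n}{\eta_0},\qquad\text{where}\quad Q_1=\frac L{\eta_0}+\eta_0\sum_{t,i}p_{t,i}h_{t,i}^2 ,
\]
and $\E Q_1\le L/\eta_0+\eta_0V/\rho_0=2L^3S$.
The last of the $n$ arms had $H_i-R>-D$ just before its removal.
Hence $\E n\le1+\eta_0(D+\E Q_1)/\gamma=O(L^8)$.

Next, Step~2 increases $|y|$ by $\eta$ times the increment of $P$, plus $\eta\lambda\sum_ig_{t,i}\hat g_{t,i}$.
A tax decreases $|y|$ by at least $\delta(1-\xi_t)\ge\delta(1-\delta)-\xi_t\one\{\xi_t>\delta\}$, and removals do not increase it.
Since $|y|$ starts at $1$ and stays nonnegative, the second inequality holds with
\[
Q_2=\frac1\eta\Big(1+\sum_t\xi_t\one\{\xi_t>\delta\}\Big)+\lambda\sum_{t,i}g_{t,i}\hat g_{t,i}.
\]
As $\E[\xi_t\one\{\xi_t>\delta\}]=(\delta+\delta/L)e^{-L}\le1/T$, we have $\E Q_2\le2/\eta+\lambda V\le2S/\sqrt\rho$.

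Every round starts with $P<D$ and changes $P$ by at most $1/\rho+L^5\le D$.
So $P\le2D$ at all times, and $\E K=O(\eta D/\delta)=O(L^9)$.
Given the stakes and the fact that a tax occurs, $|y|+\xi_t-1$ stochastically dominates an exponential variable with mean $\delta/L$.
Arm $i$ is therefore pivotal with conditional probability at most $y_iL/\delta$.
These probabilities sum to at most $2L^5$, so $O(L^{14})$ pivotal arms are promoted in expectation.
Finally, $\E\sum_iv_i\le V$, so in expectation at most $1/\gamma$ arms reach $v_i\ge\gamma V$.
\end{proof}

The next lemma shows that the filter's own pulls are almost as good as pulls from $\pi_t$.

\begin{lemma}\label{lem:cost}
The expected gain collected in the rounds controlled by the filter is at least $2\rho\,\E\sum_t\inner{\pi_t,g_t}-3S/L$.
\end{lemma}
\begin{proof}
The pull probabilities of Step~1 add up to the vector
\[
2\rho\,\pi_t-\rho_0(\pi_t-p)-2\theta\sum_{i\in A}(\pi_t-e_i).
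\]
We have $\E\sum_t\inner{\pi_t-p_t,g_t}=\E P\le2D$.
The sum of $\inner{\pi_t-e_i,g_t}$ over the rounds in which $i$ is active has the same expectation as the value of $R+P-H_i$ after the last such round.
This value is below $2D$ before that round, and hence at most $3D$ after it.
The total deficit is at most $2\rho_0D+6\theta ND=2S/L+6NL^7\le3S/L$.
\end{proof}

We now come to the key step, which is the only one that needs an oblivious adversary.
Fix an arm $i$, and let $\tau$ be the round of its announcement ($\tau=\infty$ if there is none).
Call a round \emph{free} if it has no label or has the label $(\mathsf Y,i)$.
Let $q_t\ge1/2$ be the conditional probability, given the past, that round $t$ is free.
Put $\chi_t=\one\{t\text{ is free}\}/q_t$, so that $\chi_t$ has conditional mean $1$, $\chi_t\le2$ and $\chi_tr_t=0$.
For $0\le t\le\tau$, define
\[
X_t=\sum_{u=1}^t\big(\chi_ug_{u,i}-r_u-\eta r_u^2-4\eta\chi_ug_{u,i}^2\big)+\frac{K_t}{\eta}\ln(1-\delta).
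\]

\begin{lemma}\label{lem:key}
The filter ensures $\E\max_{t\le\tau}X_t=O(S/\sqrt\rho)$.
\end{lemma}
\begin{proof}
Stopping from outside can only lower the maximum, so assume that it does not happen.
Let $\beta=\rho\lambda=\sqrt\rho/S$.

\emph{Leaving out one stake.}
Consider a \emph{shadow} filter in which $y_i$ is always $0$, the label $(\mathsf Y,i)$ never occurs, and the rule about $P\ge D$ is omitted.
Run it until $i$ leaves its active set or the game ends.
We generate the real filter up to round $\tau$ from the shadow as follows.
It uses the same $\xi_t$ and copies the shadow's label whenever there is one.
If there is none, it takes the label $(\mathsf Y,i)$ with probability $(\rho y_i+\theta)/q_t$, using fresh randomness.

By induction, after every round $t<\tau$ the two filters have the same $A$, $H$, $R$, $K$ and $(y_j)_{j\ne i}$.
Indeed, their tax decisions differ only if $i$ is pivotal, and the rule about $P$ dismisses all arms.
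Either event announces $i$.
The promotions in Step~3 do not change the state, and no other rule for these quantities involves $y_i$.
The construction therefore gives the real filter its correct law.

Now condition on the entire run of the shadow.
Its values of $\chi_t$, $r_t$, $K_t$ and $X_t$ become fixed numbers, and they agree with those of the real filter for $t<\tau$.
The gains are fixed numbers as well, so only the fresh randomness remains.

\emph{One round.}
Let $t\le\tau$, and let $y$ and $y'$ denote the stake of $i$ before and after Step~2.
For $\kappa>0$ put
\begin{equation}\label{eq:da}
d_t=\min\{\kappa\eta g_{t,i}^2/\rho,\,1\},\qquad a_t=\chi_t(g_{t,i}-2d_t)-r_t .
\end{equation}
We claim that
\begin{equation}\label{eq:step}
\E\big[e^{-\kappa y'}\mid y\big]\le\exp\big(-\kappa(1+\eta a_t)y-\tfrac12\beta\chi_td_t\big)+T^{-3}.
\end{equation}
If $\chi_t=0$, this holds because $y'=(1-\eta r_t)y$.
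If $\kappa y>6L$, it holds because $y'\ge y/2$.
Otherwise $r_t=0$ and $\kappa y\le6L$. Write
\[
x=\rho y+\theta,\qquad u_1=\kappa\eta yg_{t,i}/x,\qquad u_2=\beta d_t/x .
\]
With probability $\chi_tx$ the label is $(\mathsf Y,i)$, and then $\kappa y'\ge\kappa y+u_1+u_2$.
In the remaining case $y'=y$.
Note that $|u_1|\le6L\eta/\theta\le\frac12$ and $0\le u_2\le\beta/\theta\le\frac14$.
Also $xu_1^2\le\kappa\eta yd_t$, because $\kappa\eta yg_{t,i}^2/x$ is at most $\kappa\eta g_{t,i}^2/\rho$ and at most $|u_1|$.
Therefore
\begin{align*}
\ln\E\big[e^{-\kappa(y'-y)}\mid y\big]
&\le\chi_tx\big(e^{-u_1-u_2}-1\big)\\
&\le\chi_tx\big(-u_1-u_2+2u_1^2+2u_2^2\big)\tag{$e^{-u}\le1-u+u^2$ for $|u|\le1$}\\
&\le-\kappa\eta y\chi_t(g_{t,i}-2d_t)-\tfrac12\beta\chi_td_t,
\end{align*}
which proves~\eqref{eq:step}.

\emph{Going backward in time.}
Fix $z\ge0$, and suppose that the shadow has a first round $t^\star$ with $X_{t^\star}\ge2S+z$.
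Set $\kappa_{t^\star}=1$.
For $t=t^\star,\ldots,1$, take $\kappa=(1-\delta)^{K_t-K_{t-1}}\kappa_t$ in~\eqref{eq:da} and set $\kappa_{t-1}=\kappa(1+\eta a_t)$.
These numbers depend on future gains, but they are fixed under our conditioning.
So~\eqref{eq:step} shows that $w_t=\E[e^{-\kappa_ty_t}\one\{\tau>t\}]$, where $y_t$ is the stake of $i$ after round $t$, satisfies
\[
w_t\le e^{-\beta\chi_td_t/2}w_{t-1}+T^{-3}.
\]
Write $U=\sum_{t\le t^\star}\chi_td_t$. Since $y_{t^\star}\le1$ and $y_0=1/N$, we obtain
\begin{equation}\label{eq:tail}
e^{-1}\Pr[\tau>t^\star]\le w_{t^\star}\le\exp\big(-\kappa_0/N-\beta U/2\big)+T^{-2}.
\end{equation}
To bound $\kappa_0$ from below, note that $|\eta a_t|\le\frac12$, so $\ln(1+\eta a_t)\ge\eta a_t-\eta^2a_t^2$.
Moreover, $a_t^2\le r_t^2+4\chi_tg_{t,i}^2+16\chi_td_t$ and $16\eta\le1$.
Summing over $t$ gives
\[
\ln\kappa_0\ge\eta(X_{t^\star}-3U)\ge2L+\eta(z-3U).
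\]
Thus either $U\ge z/3$ or $\kappa_0/N\ge T^2/N\ge T$.
In both cases the right side of~\eqref{eq:tail} is at most $e^{-\beta z/6}+2T^{-2}$.
Removing the conditioning, we conclude that
\[
\Pr\Big[\max_{t<\tau}X_t\ge2S+z\Big]\le e\big(e^{-\beta z/6}+2T^{-2}\big).
\]
Each increment of $X_t$, including the one in round $\tau$, is at most $2+L^5\le S$.
Integrating over $z\in[0,TS]$ therefore gives $\E\max_{t\le\tau}X_t=O(S+1/\beta)$.
\end{proof}

It remains to translate this into a statement about the published distributions.

\begin{lemma}\label{lem:filter}
There is a universal constant $C\ge1$ such that, for every stopping time $\sigma\le\tau$ within the run of the filter,
\[
\E\sum_{t\le\sigma}\inner{e_i-\pi_t,g_t}+2LS\cdot\Pr[\,i\text{ is dismissed by round }\sigma\,]\le CS/\sqrt\rho .
\]
\end{lemma}
\begin{proof}
Call the expectation $G$ and the probability $q$, and evaluate all state variables in round $\sigma$.
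Then $G=\E[\sum_{t\le\sigma}\chi_tg_{t,i}-R-P]$.
This differs from $\E X_\sigma$ by three terms, which we bound as follows:
\begin{align*}
\eta\,\E\sum_{t\le\sigma}r_t^2&\le\eta\gamma V/\rho_0=S, \tag{$\max_j p_j\le\gamma$}\\
4\eta\,\E\sum_{t\le\sigma}\chi_tg_{t,i}^2=4\eta\,\E v_i&\le4\eta(\gamma V+1/\theta)\le S, \tag{$\sigma\le\tau$}\\
\E\Big[\frac K\eta\ln\frac1{1-\delta}-P\Big]&\le\E Q_2+\frac{2\delta^2}{\eta}\E K=O(S/\sqrt\rho). \tag{Lemma~\ref{lem:count}}
\end{align*}
The last line also uses $\ln\frac1{1-\delta}\le\delta+\delta^2$.
With Lemma~\ref{lem:key}, this gives $G=O(S/\sqrt\rho)$.

For a second bound, use $G=\E[(H_i-R)-P]$.
By Lemma~\ref{lem:count}, $H_i-R\le Q_1$ and $-P\le Q_2$.
On a dismissal, one of these two quantities is at most $-D$.
Hence $G\le3L^3S-L^4Sq$.
Averaging the two bounds with weights $1-2L^{-3}$ and $2L^{-3}$ finishes the proof.
\end{proof}

\section{A Master Algorithm}\label{sec:master}
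The master chooses among the options $0,1,\ldots,N$.
Option $i\ge1$ pulls arm $i$.
Option $0$ pulls an arm drawn from $\pi_t$, which we take to be uniform when no filter is running.
We use the combination of entropy and log-barrier from \citet{bubeck2018}.
We also credit option $0$ whenever its filter is given fewer samples, an idea from corralling~\citep{agarwal2017,foster2020}.

Let $\zeta=\sqrt{\ln L}/S$ and $\alpha=1/T$, and let $f:\R\to(0,\infty)$ be the inverse of the increasing function
\[
\psi(x)=\frac{\ln x}{\zeta}-\frac8{x+\alpha}.
\]
The master keeps a score $Z_k$ for each option.
Its weights are $x_k=f(Z_k-\nu)$, where $\nu$ is recomputed after every change of a score so that $\sum_kx_k=1$.
We call $\nu-Z_k$ the \emph{depth} of option $k$.
To \emph{lift} $k$ to depth $b$ means to set $Z_k\leftarrow\max\{Z_k,\nu-b\}$.
Two depths are used, and by~\eqref{eq:regime} they satisfy
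\[
b_1=-\psi(L^{-15})=O(S\sqrt{\ln L}),\qquad b_2=-\psi(1/S)\le2LS .
\]

Initially $Z_0=0$ and $Z_i=-b_2$ for $i\ge1$.
There are at most $J=\lceil\log_2L\rceil$ phases.
Phase $j$ runs a new filter on all arms with $\rho=\rho_j=4^{-j}$, and we set $\rho=0$ when no filter is running.
The master starts in phase $1$ and does the following in each round.
\begin{enumerate}
\item While a phase $j$ is open and option $0$ has depth at least $b_1+C2^{j+1}S$, close the phase and lift option $0$ to depth $b_1$.
Then open phase $j+1$ if $j<J$, and lift every arm to depth $b_2$ if $j=J$.
\item With probability $2\rho$, let the filter control the round.
Otherwise, play an option $k$ drawn with probability proportional to $x_k+\alpha$.
\item Let $\tilde g_{t,k}$ be the observed gain divided by the overall probability of playing option $k$ if the master played $k$, and $0$ otherwise.
Add $\tilde g_t$ to $Z$.
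\item Let the filter complete its round.
Lift each newly promoted arm to depth $b_1$ and each newly dismissed arm to depth $b_2$.
If the filter's active set is now empty, close the phase and open no further one.
\end{enumerate}

\paragraph{Analysis}
Define $\Phi(z)=\int_{-\infty}^zf(u)\,du$ and the potential
\[
F(Z)=\min_{\nu\in\R}\Big\{\nu+\sum_{k=0}^N\Phi(Z_k-\nu)\Big\}.
\]
The minimum is attained at the master's $\nu$, and $F$ is convex with gradient $x$.

\begin{lemma}\label{lem:master}
The master has the following properties.
\begin{itemize}
\item[(i)] Option $k$ has depth at least $8/(x_k+\alpha)$, and $\max_kZ_k\le\nu\le F\le\nu+2S$. Initially $F\le3S$.
\item[(ii)] A lift to depth $b>0$ increases $F$ by an amount between $0$ and $Sf(-b)+16L$.
\item[(iii)] Step~3 increases $F$ by $\inner{x_t,\tilde g_t}$ plus a nonnegative term with conditional mean at most $8\zeta\|g_t\|_2^2$.
\end{itemize}
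\end{lemma}
\begin{proof}
For $z\le0$ we have $f(z)\le2$, since $\psi(2)>0$. Therefore
\[
0\le\Phi(z)=\int_0^{f(z)}u\psi'(u)\,du\le\frac{f(z)}\zeta+8\ln(1+2T)\le Sf(z)+16L .
\]
Together with $\nu-Z_k=-\psi(x_k)$ and~\eqref{eq:regime}, this gives (i).
Evaluating the definition of $F$ at the old value of $\nu$ gives (ii).

For (iii), nonnegativity follows from convexity.
The overall probability of playing $k$ is at least $(x_k+\alpha)/4$, so $|\tilde g_{t,k}|\le4/(x_k+\alpha)\le\psi(2x_k+\alpha)-\psi(x_k)$.
Between $Z_k-\nu$ and $Z_k-\nu+\tilde g_{t,k}$ we thus have $\Phi''=f'\le\zeta f\le2\zeta(x_k+\alpha)$.
By Taylor's theorem at the old $\nu$, the extra term is at most $\zeta\sum_k(x_k+\alpha)\tilde g_{t,k}^2$.
Its conditional mean is at most $4\zeta(\|g_t\|_2^2+\sum_i\pi_{t,i}g_{t,i}^2)\le8\zeta\|g_t\|_2^2$.
\end{proof}

Combining this with the guarantees of the filter yields our main result.

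\begin{theorem}\label{thm:main}
There is an algorithm that, given $N$, $T$ and $V$, ensures
\[
\Reg=O\big(\sqrt{V\ln\ln T}+N\ln^{16}T\big)
\]
for every fixed sequence $g_1,\ldots,g_T\in[-1,1]^N$ with $\sum_t\|g_t\|_2^2\le V$.
\end{theorem}
\begin{proof}
Replace $V$ by $\max\{V,N^2L^{30}\}$, so that it suffices to show $\Reg=O(S\sqrt{\ln L})$.
This is trivial if $S>T$ or if $T$ is bounded by a constant, and it follows from~\eqref{eq:bcl} if $N<L^6$.
Otherwise~\eqref{eq:regime} holds, and we run the master.
We compare both the arms and the learner with
\[
M=\E\sum_{t=1}^T\inner{x_t,\tilde g_t}.
\]

\emph{The final potential.}
There are at most $(N+1)(J+1)$ lifts.
By Lemma~\ref{lem:count}, the expected number of lifts to depth $b_1$ is $O(JL^{14})$.
Since $f(-b_1)=L^{-15}$ and $f(-b_2)=1/S$, Lemma~\ref{lem:master} shows that the final value $F_T$ of the potential satisfies
\begin{equation}\label{eq:FT}
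\E F_T\le M+3S+8\zeta V+O(JS/L+NJL)=M+O(S\sqrt{\ln L}).
\end{equation}

\emph{The gain of an arm.}
Fix an arm $i$ and consider the moment of its first lift, or the end of the game if it is never lifted.
Let $\tau$ be the number of rounds played by then, let $b$ be the depth of this lift ($b=0$ if there is none), and let $\Gamma$ be the total amount that lifts have added to $Z_0$ by then.
At that moment $\nu\ge Z_0=\sum_{t\le\tau}\tilde g_{t,0}+\Gamma$.
Since $F_T$ is at least every final score,
\[
F_T\ge\sum_{t\le\tau}\tilde g_{t,0}+\Gamma-b+\sum_{t>\tau}\tilde g_{t,i}.
\]
The estimates are unbiased, so
\begin{equation}\label{eq:arm}
\sum_{t=1}^Tg_{t,i}\le\E F_T+\E\Big[\sum_{t\le\tau}\inner{e_i-\pi_t,g_t}+b\Big]-\E\Gamma .
\end{equation}
For $j\le J$, let $E_j$ be the event that phase $j$ opens before $i$ is lifted.
Let $E_{J+1}$ be the event that $i$ is first lifted in Step~1, on the closing of phase $J$.
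Every round up to $\tau$ belongs to a phase, because a filter with an empty active set has announced all arms.
On $E_j$, apply Lemma~\ref{lem:filter} to the filter of phase $j$, stopped at the announcement of $i$ or at the end of the phase.
Its term $2LS$ pays for $b=b_2$ in case of a dismissal, so
\[
\E\Big[\sum_{t\le\tau}\inner{e_i-\pi_t,g_t}+b\Big]\le b_1+\sum_{j=1}^JC2^jS\Pr[E_j]+2LS\Pr[E_{J+1}].
\]
On the other hand, the closing of phase $j$ in Step~1 adds at least $C2^{j+1}S$ to $Z_0$.
Thus $\E\Gamma\ge\sum_{j=2}^{J+1}C2^jS\Pr[E_j]$, where $C2^{J+1}\ge2L$.
Substituting into~\eqref{eq:arm} and using~\eqref{eq:FT} gives
\[
\sum_{t=1}^Tg_{t,i}\le\E F_T+b_1+2CS\le M+O(S\sqrt{\ln L}).
\]

\emph{The gain of the learner.}
Let $\Lambda_j$ be the sum of $\inner{x_t,\tilde g_t}-\tilde g_{t,0}$ over the rounds of phase $j$.
The master's sampling distribution is within $2(N+1)\alpha$ of $x_t$ in $\ell_1$ distance.
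By Lemma~\ref{lem:cost}, the learner's expected gain is therefore at least
\[
M-2(N+1)-\sum_{j=1}^J\big(2\rho_j\,\E\Lambda_j+3S/L\big).
\]
Every round of phase $j$ is played with option $0$ at depth less than $B_j=b_1+C2^{j+1}S$.
By Lemma~\ref{lem:master}, the quantity $F-Z_0$ is nonnegative when the phase opens, grows by at least $\inner{x_t,\tilde g_t}-\tilde g_{t,0}$ in round $t$, and is at most $B_j+2S$ just before the last round is played.
In the last round, $|\inner{x_t,\tilde g_t}|\le4$ and $|\tilde g_{t,0}|\le4/(x_{t,0}+\alpha)\le B_j$.
Hence $\Lambda_j\le2B_j+3S$, and $\sum_j\rho_j\Lambda_j\le O(b_1+S)$ because $\rho_j=4^{-j}$.
The learner's expected gain is thus at least $M-O(S\sqrt{\ln L})$, which completes the proof.
\end{proof}

To compare the two theorems, take $T=N^3$ and gains with at most one nonzero entry per round.
The minimax regret is then $\Theta(\sqrt{T\ln N})$ against adaptive adversaries and $O(\sqrt{T\ln\ln N})$ against oblivious ones.
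More generally, the lower-bound argument of \citet{auer2002} shows that the pooled variance is the right complexity measure for a broad family of classes, including sparse gains, sparse losses and all $\ell_p$ balls.

\begin{corollary}
Let $\mathcal G\subseteq[-1,1]^N$ be compact and closed under permuting coordinates and setting coordinates to zero.
Let $v=\max_{g\in\mathcal G}\|g\|_2^2>0$ and $T\ge N^3$.
The minimax regret against oblivious adversaries with gains in $\mathcal G$ lies between $\sqrt{vT}/32$ and $O(\sqrt{vT\ln\ln T})$.
The upper bound is attained by an algorithm that depends on $\mathcal G$ only through $v$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} to the gains $g_t/\sqrt v$ with $V=T$, and note that $N\ln^{16}T=O(\sqrt T)$.

For the lower bound, let $a_1,\ldots,a_T$ be independent uniformly random permutations of a vector in $\mathcal G$ with squared norm $v$.
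In the null environment, $g_t$ is obtained by keeping each entry of $a_t$ independently with probability $1/2$ and zeroing the rest.
Some arm $i$ is pulled at most $T/N$ times in expectation there.
In the alternative environment, entry $i$ is instead kept with probability $\frac12+\omega a_{t,i}$, where $\omega=N/(8\sqrt{vT})$ and so $\omega|a_{t,i}|\le\frac14$.
The mean of arm $i$ then exceeds all other means by $\omega v/N$.
Each pull of $i$ contributes at most $6\omega^2v/N$ to the KL divergence between the two environments.
By Pinsker's inequality, the two laws of the learner's history have total variation distance at most $1/4$.
So arm $i$ is pulled at most $3T/4$ times in expectation under the alternative, and the regret is at least $\omega vT/(4N)=\sqrt{vT}/32$.
\end{proof}

We end with two limitations.
The algorithm is tuned with $V$ and $T$, and we have made no attempt to reduce its constants or the power of $\ln T$ in the additive term.
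Also, the leading term in Theorem~\ref{thm:main} improves on that of~\eqref{eq:bcl} only when $\ln\ln T=o(\ln N)$.
We do not know whether $O(\sqrt V)$ plus lower-order terms is achievable against oblivious adversaries.

\end{document}
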